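# A Short Proof for the Multilinear Underestimator on a Box, with a Corrected Convexity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ouanes (2013) underestimates a $C^2$ function on a box in $\mathbb R^n$ by its multilinear interpolant minus a separable quadratic term with parameter $K$. We prove this bound in a few lines, assuming only that the pure second derivatives are at most $K$: the error is concave in each variable and vanishes at the vertices. The same argument gives a necessary and sufficient condition for the underestimator to be convex. The convexity condition stated by Ouanes is sufficient for $n\le 2$, but a quartic polynomial shows that it is insufficient for every $n\ge3$. It becomes sufficient when each mixed derivative is maximized separately.

**AMS Subject Classification:** 65K05, 90C26, 90C30

**Key Words:** global optimization, convex underestimator, multilinear interpolation, edge-concave function, branch and bound

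## 1. Introduction

Let $f$ be of class $C^2$ on an open set containing a box $H\subset\mathbb R^n$. Branch and bound methods for the problem

$$(P)\qquad \alpha:=\min_{s\in H} f(s)$$

need lower bounds for $f$ on boxes. The $\alpha$BB method [1] obtains them by adding a quadratic term to $f$. In [5], a univariate bound is built from the linear interpolant of $f$. Ouanes [8] extends this bound to $n$ variables by multilinear interpolation. His main theorem [8, Theorem 2.1] says that the resulting function $\varphi$ equals $f$ at the vertices and lies below $f$ on $H$. His proof splits the interpolation error into a telescoping sum of $n$ terms and applies the univariate error estimate to each.

We prove this theorem, under a weaker hypothesis, by looking directly at $f-\varphi$. No error formula or decomposition is needed. The only tool is that a concave function on an interval is at least the smaller of its two end values.

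This tool is not new. In one variable the argument is the familiar comparison of a concave function with its chord. That functions concave in each variable are minimized at a vertex belongs to the theory of edge-concave functions of Tardella [10]; see also [6]. The closest idea is that of Hasan [3], who makes $f$ edge-concave by subtracting a quadratic determined by upper bounds on the diagonal of the Hessian. A cubic variant is given in [4]. Here the vertex principle is applied to the error $f-\varphi$, whose vertex values are all zero. Error bounds for multilinear interpolation are classical [7, 11], and derivatives of the interpolant are represented as averages in [2]. Later work on underestimators includes [9, 12], whose full texts we have not consulted.

Section 2 of [8] also gives a condition for $\varphi$ to be convex [8, Theorem 2.2]. That statement is false for $n\ge3$, so we prove a corrected version, together with an exact criterion.

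Section 2 contains the two theorems. Section 3 derives finite termination of branch and bound for a positive tolerance and an exhaustive subdivision. Section 4 gives two examples, the second of which is the counterexample.

## 2. Main Results

Write $H=\prod_{i=1}^n[s_i^0,s_i^1]$ with $h_i=s_i^1-s_i^0>0$, and let $V(H)$ be its set of vertices. We denote $\partial^2u/\partial s_i\partial s_j$ by $u_{ij}$ and the Hessian matrix of $u$ by $H_u$. Put

$$w_i^0(t)=\frac{s_i^1-t}{h_i},\qquad w_i^1(t)=\frac{t-s_i^0}{h_i},$$

$$Lf(s)=\sum_{e\in\{0,1\}^n}f(s_1^{e_1},\dots,s_n^{e_n})\prod_{i=1}^n w_i^{e_i}(s_i),\qquad q(s)=\sum_{i=1}^n(s_i-s_i^0)(s_i^1-s_i).$$

For a real number $K$, the function studied in [8] is

$$\varphi=Lf-\tfrac K2\,q .$$

Since $Lf$ is affine in each variable and $q_{ii}=-2$, we have $\varphi_{ii}=K$ for all $i$.

**Theorem 2.1.**

*i) $\varphi=f$ on $V(H)$.*

*ii) If $f_{ii}\le K$ on $H$ for $i=1,\dots,n$, then $\varphi\le f$ on $H$.*

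*Proof.* i) At a vertex, $q$ vanishes. In the sum defining $Lf$, that vertex has weight $1$ and the others have weight $0$.

ii) The function $g=f-\varphi$ is concave in each variable, because $g_{ii}=f_{ii}-K\le0$. So any one coordinate of a point can be moved to one of the two ends of its interval without increasing $g$. Starting from $s\in H$, do this for each coordinate in turn. We arrive at a vertex $v$, and $g(s)\ge g(v)=0$ by i). $\square$

This contains [8, Theorem 2.1], where $|f_{ii}|\le K$ is assumed. Under that stronger assumption the theorem also applies to $-f$, and gives $|f-Lf|\le\frac K2q$. Hence

$$0\le f-\varphi\le Kq\le\tfrac K4\,(h_1^2+\dots+h_n^2)\quad\text{on }H. \tag{2.1}$$

The first of these estimates also implies the interpolation bound (2.4) of [8].

We turn to convexity. Let $M_{ij}=\max_H|f_{ij}|$. For $v\in V(H)$ and $i\neq j$, let $a_{ij}(v)$ be the mean value of $f_{ij}$ over the two-dimensional face

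$$F_{ij}(v)=\{s\in H:\ s_k=v_k\text{ for all }k\ne i,j\}.$$

Let $A(v)$ be the symmetric matrix with these entries and with zero diagonal.

**Theorem 2.2.**

*i) $\varphi$ is convex on $H$ if and only if $KI+A(v)$ is positive semidefinite for every $v\in V(H)$.*

*ii) In particular, $\varphi$ is convex on $H$ if*

$$K\ge\max_{i}\sum_{j\ne i}M_{ij}. \tag{2.2}$$

*Proof.* i) For fixed $x\in\mathbb R^n$, the function $s\mapsto x^TH_\varphi(s)x$ is affine in each variable. Moving coordinates as in the previous proof, we see that it is nonnegative on $H$ if and only if it is nonnegative on $V(H)$.

It remains to check that $H_\varphi(v)=KI+A(v)$. The diagonal entries are $K$. For $i\ne j$, the integral of $u_{ij}$ over $F_{ij}(v)$ is the alternating sum of the four corner values of $u$. By Theorem 2.1 i), $\varphi_{ij}$ and $f_{ij}$ therefore have the same mean on this face. But $\varphi_{ij}=(Lf)_{ij}$ does not depend on $s_i$ or $s_j$, so it is constant on the face. Thus $\varphi_{ij}(v)=a_{ij}(v)$.

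ii) Since $|a_{ij}(v)|\le M_{ij}$ and $2|x_ix_j|\le x_i^2+x_j^2$,

$$x^T\big(KI+A(v)\big)x\ \ge\ \sum_i\Big(K-\sum_{j\ne i}M_{ij}\Big)x_i^2\ \ge\ 0.\qquad\square$$

### Notes and Comments

1. The last step is the diagonal dominance argument used in [1] and [8].

2. In place of (2.2), Theorem 2.2 of [8] assumes
$$K\ge\max_{s\in H}\max_i\sum_{j\ne i}|f_{ij}(s)|. \tag{2.3}$$
The two conditions coincide when $n\le2$ or $f$ is quadratic. In general (2.3) is weaker, because the entries of a row may reach their maxima at different points. The proof in [8] bounds each $|(Lf)_{ij}|$ by $M_{ij}$ and then exchanges the sum and the maximum. Example 2 shows that the conclusion itself can fail. It fails even under the standing assumption of [8], namely
$$K\ge\max_{s\in H}\max_i\sum_{j=1}^n|f_{ij}(s)|. \tag{2.4}$$

3. Any $K\ge\max_i\sum_{j=1}^nM_{ij}$ makes $\varphi$ a convex underestimator satisfying (2.1). Row sums of entrywise bounds on the Hessian, such as those given by interval arithmetic, provide such a $K$.

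## 3. A Branch and Bound Algorithm and its Convergence

We recall the scheme of [8], with the constants chosen as in Note 3. Fix $\varepsilon>0$ and $K\ge\max_i\sum_{j=1}^n M_{ij}$. On each subbox $T$, build $\varphi_T$ as above with a constant $K_T$ such that

$$\max_i\sum_{j=1}^n\max_T|f_{ij}|\le K_T\le K.$$

Let $s_T$ minimize the convex function $\varphi_T$ on $T$, and put $LB(T)=\varphi_T(s_T)$. Let $UB$ be the least value of $f$ found so far on $V(H)$ and at the points $s_T$.

**Algorithm.**

- **Initialization.** Compute $s_H$ and $UB$. Start with a list that contains $H$ if $LB(H)<UB-\varepsilon$ and is empty otherwise.
- **Iteration.** If the list is empty, stop. Otherwise remove a box with least $LB$ and split it into two nondegenerate boxes. Compute $s_T$ for both and update $UB$. Put each new box $T$ on the list if $LB(T)<UB-\varepsilon$, and discard it otherwise.

As in [8], we assume that the subdivision is *exhaustive*: along every infinite nested sequence of generated boxes, the diameters tend to zero.

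**Theorem 3.1.** *For $\varepsilon>0$ and an exhaustive subdivision, the algorithm stops after finitely many iterations, with $\alpha\le UB\le\alpha+\varepsilon$.*

*Proof.* When a box $T$ is tested, (2.1) gives

$$UB-LB(T)\le f(s_T)-\varphi_T(s_T)\le\tfrac K4(\operatorname{diam}T)^2 .$$

So only boxes with $K(\operatorname{diam}T)^2>4\varepsilon$ are ever split. By exhaustiveness, the binary tree of generated boxes has no infinite branch. It is therefore finite, by König's lemma.

At termination the discarded boxes cover $H$. On each of them $f\ge LB(T)\ge UB-\varepsilon$, by Theorem 2.1 and because $UB$ never increases. Finally, $UB\ge\alpha$ because $UB$ is a value of $f$ on $H$. $\square$

## 4. Examples

**Example 1.** Let $f(s)=\sum_i s_i^2$ on $[0,1]^n$. Then $Lf=\sum_i s_i$ and $f-\varphi=(\frac K2-1)q$. Thus $\varphi\le f$ exactly when $K\ge2=f_{ii}$, so the constant in Theorem 2.1 is sharp. Here (2.2) and (2.3) hold for every $K\ge0$. Contrary to a remark in [8], a bound on the mixed derivatives alone does not ensure underestimation.

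**Example 2.** On $[0,1]^3$ let

$$f(x,y,z)=6(xyz-xy-yz-zx)-(x^2y^2+y^2z^2+z^2x^2).$$

The first row of the Hessian is

$$f_{xx}=-2(y^2+z^2),\qquad f_{xy}=-6(1-z)-4xy,\qquad f_{xz}=-6(1-y)-4xz .$$

All three entries are nonpositive on the cube, so

$$|f_{xx}|+|f_{xy}|+|f_{xz}|=12-2y(3-2x-y)-2z(3-2x-z)\le12 .$$

By symmetry the other rows obey the same bound. Hence $K=12$ satisfies both (2.3) and (2.4).

Since $t^2=t$ for $t\in\{0,1\}$, we have $Lf=6xyz-7(xy+yz+zx)$. With $K=12$,

$$\varphi(t,t,t)=6t^3-21t^2-18t(1-t)=6t^3-3t^2-18t .$$

The second derivative $36t-6$ is negative for $0\le t<1/6$, so $\varphi$ is not convex.

For $n>3$, regard $f$ as a function on $[0,1]^n$ that does not depend on the other variables. Conditions (2.3) and (2.4) still hold with $K=12$, and on the face $s_4=\dots=s_n=0$ the function $\varphi$ is the one above. So [8, Theorem 2.2] fails for every $n\ge3$.

In this example the off-diagonal entries of each $A(v)$ are $-7$ or $-1$, and $A(0)$ has the eigenvalue $-14$. By Theorem 2.2 i) and diagonal dominance, $\varphi$ is convex exactly when $K\ge14$. The sufficient condition (2.2) asks for $K\ge20$.

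## 5. Conclusion

When $f_{ii}\le K$ for all $i$, the underestimation theorem of [8] follows from two facts: $f-\varphi$ is concave in each variable, and it vanishes at the vertices. Convexity of $\varphi$ is also decided at the vertices. It is guaranteed by (2.2), whereas the condition (2.3) of [8] does not guarantee it for $n\ge3$.
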